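\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Safe}{\mathit{Safe}}

\begin{document}

\title{A Dichotomy for Inferring Elastic Quantified Invariants of Linear Data Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine when one can decide whether a program over linear data structures has an elastic, universally quantified invariant, with no bound on the number of quantifiers. Cells may carry several data fields and a finite mark. Fix a data domain with a decidable quantifier-free theory, and a finite set $\Phi$ of data predicates that invariants may combine by conjunction and disjunction. We prove four conditions equivalent: the existence of an invariant is decidable; some black-box learner always stops, with an invariant or a correct report that there is none; every set of configurations has a least elastic over-approximation; and every predicate in $\Phi$ is an \emph{equation} in the sense of model theory. Thus inference is decidable for any finite set of polynomial equalities over the reals, and undecidable for each of $<$, $\le$ and $\neq$. The positive results extend to invariants that use arbitrary further predicates in a limited way, which covers sortedness. They rest on a version of Higman's lemma for words whose letters are related by equations.
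\end{abstract}

\section{Introduction}

When a search for a quantified invariant fails, it is rarely clear whether to give up or to allow one more quantifier. In this paper we determine, for elastic invariants of linear data structures, exactly when an algorithm can settle this question.

Garg, L\"oding, Madhusudan and Neider~\cite{qda} model lists and arrays as data words, and learn universally quantified properties of them in the form of quantified data automata (QDAs). They single out the \emph{elastic} QDAs, which can order their quantified variables but cannot test them for adjacency, because a solver can check such invariants. They also prove that every QDA has a unique minimal elastic over-approximation. Their results fix the quantified variables in advance, and concern words annotated with a valuation of these variables rather than program configurations.

With a fixed number of variables and finitely many data predicates, there are only finitely many elastic invariants to try. Once the number of variables is free, three questions arise. Does a set of configurations still have a best elastic description? Can a learner that sees only configurations find an invariant, and know when to stop? Is the existence of an invariant decidable at all?

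\medskip\noindent{\bf A Dichotomy for Quantified Invariants:}
Our main result (Theorem~\ref{thm:main}) is that the three questions always have the same answer, and that it can be read off from the data predicates one at a time. Call a predicate $R$ an \emph{equation} if, however its arguments are split into two groups, there is a bound on the length of sequences $a_1,\dots,a_n$ and $b_1,\dots,b_n$ such that
\[
\neg R(a_i;b_i)\ \text{ for all } i,\qquad R(a_i;b_j)\ \text{ for all } i<j .
\]
Suppose that the data domain has a decidable quantifier-free theory, and that invariants may use any positive Boolean combination of predicates from a finite set $\Phi$. If every predicate in $\Phi$ is an equation, all three answers are yes. Otherwise all three are no.

The programs work on a fixed number of lists or arrays, whose cells carry several data fields and a finite mark. Array indices are treated as pointers, with no index arithmetic beyond unit steps. The condition on $\Phi$ concerns only the invariants: programs may test and update data using any quantifier-free formula.

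On the positive side, we also allow finitely many further predicates of any kind, provided that in each clause they relate cells only to a bounded number of \emph{pivot} variables. This includes the Cartesian lattice over $\{=,<,\le\}$ used in~\cite{qda}, now with any number of quantifiers. On the negative side, the existence of an elastic invariant is already undecidable for programs that store one integer and a mark in each cell and only compare the integers.

\medskip\noindent{\bf A Higman Lemma for Equations:}
The main technical step is a well-quasi-ordering theorem (Theorem~\ref{thm:higman}). Given finitely many equations, every infinite sequence of data words contains a word that embeds into a later one by a map that \emph{keeps false atoms false}. The one-sidedness is essential. Under the usual embeddings, which also keep true atoms true, data words fail to be well-quasi-ordered even when equality is the only predicate.

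\medskip\noindent{\bf Related Work:}
The closest work is that of Padon, Immerman, Shoham, Karbyshev and Sagiv~\cite{padon}. Using Kruskal's theorem, they show that inferring universal invariants is decidable for linked lists whose cells carry unary predicates. They can add other relations with a bounded number of occurrences per clause, and our pivots are a variant of this device. They also prove undecidability for general transition systems, and for alternation-free invariants of lists. We treat relations between the data of different cells that may occur any number of times, and we locate the boundary exactly. As in~\cite{padon,shoham}, our reduction builds a program that is always safe but has an invariant only if a simulated machine stays bounded.

Our teacher is that of the ICE framework~\cite{ice}. Our learner excludes a configuration by negating part of its diagram. This follows Karbyshev et al.~\cite{updr}, whose procedure can prove the absence of universal invariants but need not terminate. Deriving termination from a well-quasi-order is standard~\cite{wsts,mcmt}; the difficulty here is to obtain the well-quasi-order.

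Equations come from the work of Pillay and Srour~\cite{pillaysrour} (see also~\cite{mpz}), and the sequences displayed above are the \emph{semi-ladders} of~\cite{semiladder}. For unary predicates, Theorem~\ref{thm:higman} is Higman's lemma~\cite{higman}. For polynomial equations over a field, it can also be deduced from the Noetherianity of polynomial rings up to increasing maps~\cite{cohen,hillarsullivant}, by reading a disjunction as a product; see~\cite{ghoshlopez} for the algorithmic side of that theory. Our theorem needs no algebraic representation of the predicates, and this is what allows it to meet the undecidability result. Its proof borrows the decomposition of words over a Noetherian space into products~\cite{fgl}, a setting in which there are no relations between letters. Finally, the lists in our reduction are modelled on the familiar oscillating antichains of permutations~\cite{spielmanbona}.

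\section{Overview}

\noindent{\bf Invariants with Many Quantifiers:}
Let $d(y)$ be the value in cell $y$, and write $y<y'$ when $y$ precedes $y'$. Consider the following properties of a list:
\begin{align}
&\forall y_1<y_2.\ \ d(y_1)\le d(y_2), \label{ex:sorted}\\
&\forall y_1<y_2<y_3.\ \ d(y_1)\le d(y_2)\ \vee\ d(y_2)\le d(y_3), \label{ex:shuffle}\\
&\forall y_0<\dots<y_n.\ \ \textstyle\bigvee_{i<j} d(y_i)=d(y_j). \label{ex:keys}
\end{align}
They say that the list is sorted, that it is a shuffle of two sorted lists, and that it holds at most $n$ distinct values. In (\ref{ex:sorted}) and (\ref{ex:shuffle}), every comparison involves $y_2$, so one pivot suffices. In (\ref{ex:keys}), no bounded number of pivots suffices as $n$ grows, but the predicate is an equation. All these formulas, for all $n$, belong to a single class for which we show inference to be decidable.

\medskip\noindent{\bf Why Equations Help:}
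A violation of a clause is a subword on which certain atoms are all false. To find one, we choose cells from left to right, and each new cell must avoid the solution sets of finitely many equations. We show that, in the limit, a sequence of words splits into finitely many single cells and blocks, where inside a block such avoidance can be repeated indefinitely. The split has a finite description, and any finite word that fits this description embeds into the limit.

\medskip\noindent{\bf Why Nothing Else Does:}
Given a long semi-ladder for $R$, arrange it as the list
\[
a_1\ \ (a_2\,b_1)\ \ (a_3\,b_2)\ \cdots\ (a_n\,b_{n-1})\ \ b_n .
\]
Let a pointer jump from an $a$ to any $b$ for which $R(a;b)$ fails, and slide from a $b$ to any $a$ on its left. The pointer can travel from the first cell to the last. If any one bracketed pair is deleted, it cannot. Hence no formula with few quantifiers separates the lists that can be crossed from those that cannot. By letting a counter machine control $n$, we turn this into undecidability.

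\section{Elastic Formulas, Programs and Equations}\label{sec:defs}

Throughout, we fix a nonempty data domain $D$ with some constants, functions and relations, for which satisfiability of quantifier-free formulas is decidable. A \emph{predicate} is a quantifier-free formula $R(z_1,\dots,z_r)$ with $r\ge1$.

Given a finite set $\Sigma$ of \emph{labels} and a number $f\ge1$ of fields, a \emph{cell} is an element of $X=\Sigma\times D^f$, and a \emph{data word} is a finite sequence of cells. We write $\lambda(y)$ for the label at position $y$, and $d_1(y),\dots,d_f(y)$ for its data. Subwords need not be contiguous.

For programs we take $\Sigma=2^{PV}\times\Gamma$, where $PV$ is a finite set of pointer variables and $\Gamma$ is a finite set of \emph{marks}. A \emph{configuration} is a data word in which every pointer occurs exactly once. As in~\cite{qda}, several lists are written one after another, and a scalar is a list with one cell. The program counter is the mark of such a cell. A cell that carries no pointer is \emph{free}.

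\medskip\noindent{\bf Elastic Formulas:}
An \emph{elastic clause} of width $k$ is a sentence
\[
\forall y_1<\dots<y_k.\ \ \bigl(\lambda(y_1)=\sigma_1\wedge\dots\wedge\lambda(y_k)=\sigma_k\bigr)\ \Rightarrow\ \psi ,
\]
whose \emph{body} $\psi$ is a quantifier-free data formula in the terms $d_e(y_i)$. An \emph{elastic formula} is a finite conjunction of elastic clauses, and its width is the largest of their widths. Appendix~A relates these formulas to elastic QDAs. Two facts are immediate.
\begin{description}
\item[(E1)] If a word satisfies an elastic formula, then so do all its subwords.
\item[(E2)] If a word violates an elastic formula of width $k$, then so does one of its subwords with at most $k$ cells.
\end{description}

For a set $\Phi$ of predicates, a \emph{$\Phi$-atom} is obtained by substituting terms $d_e(y_i)$, possibly with repetitions, for the arguments of a predicate in $\Phi$. Let $\Phi$ and $\Psi$ be finite sets of predicates, and let $m\in\mathbb N$. The class $\LL(\Phi,\Psi,m)$ consists of the elastic formulas in which every clause satisfies two conditions:
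\begin{itemize}
\item its body is a possibly empty disjunction of $\Phi$-atoms and $\Psi$-atoms;
\item at most $m$ of its variables can be designated as \emph{pivots}, so that each of the $\Psi$-atoms contains at most one variable that is not a pivot.
\end{itemize}
Neither the width nor the number of atoms is bounded. Up to conjunctive normal form, $\LL(\Phi,\emptyset,0)$ consists of all elastic formulas whose bodies are positive Boolean combinations of $\Phi$-atoms. To permit the negation of a predicate, one adds that negation to $\Phi$ or $\Psi$. Formulas (\ref{ex:sorted})--(\ref{ex:keys}) lie in $\LL(\{=\},\{\le\},1)$.

\medskip\noindent{\bf Programs:}
A \emph{rule} has a left side and a right side. Each side is a sequence of distinct variables, which are either \emph{cell variables} or \emph{segment variables}. Every segment variable on the right also occurs on the left. Each cell variable has a prescribed label, in such a way that each side mentions every pointer exactly once. The rule also has a quantifier-free constraint on the data of its cell variables. We obtain a \emph{step} $w\to w'$ by substituting words of free cells for the segment variables, and cells that respect the labels and the constraint for the cell variables.

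Finitely many rules suffice to express any of the usual statements: moving or comparing pointers, choosing a cell nondeterministically, inserting or deleting a cell, splicing a sublist, and testing or assigning data and marks. Two cells are required to be adjacent by placing no segment variable between them.

A \emph{program} consists of $PV$, $\Gamma$, $f$, a finite set of rules, and two elastic formulas $\Pre$ and $\Safe$ with arbitrary bodies. A formula $I$ is an \emph{adequate invariant} if, on configurations, $\Pre$ implies $I$, every step preserves $I$, and $I$ implies $\Safe$.

A \emph{teacher} for the program~\cite{ice} receives an elastic formula $H$. It either confirms that $H$ is adequate, or returns one of the following:
\begin{itemize}
\item a \emph{positive example}: a configuration that satisfies $\Pre$ but not $H$;
\item a \emph{negative example}: a configuration that satisfies $H$ but not $\Safe$;
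\item an \emph{implication}: a step $w\to w'$ such that $w$ satisfies $H$ and $w'$ does not.
\end{itemize}
A \emph{black-box learner} is an algorithm that knows $\Sigma$ and $f$ and may query the teacher. Of the configurations returned, it sees only the labels and the truth values of the $\Phi$-atoms and $\Psi$-atoms.

\medskip\noindent{\bf Equations:}
Split the arguments of a predicate $R$ into two groups. A \emph{semi-ladder} of length $n$ consists of tuples $a_1,\dots,a_n$ for the first group and $b_1,\dots,b_n$ for the second, such that $R(a_i;b_i)$ is false for all $i$ and $R(a_i;b_j)$ is true for all $i<j$. We call $R$ an \emph{equation} if, for every splitting, its semi-ladders have bounded length.

Unary predicates are equations. So are equivalence relations, since $a_2\sim b_3\sim a_1\sim b_2$ rules out length three. So is $q=0$, for a polynomial $q$ with $N$ monomials over $\mathbb Z$ or a field: on a semi-ladder, the matrix $(q(a_i;b_j))_{i,j}$ is triangular with nonzero diagonal, yet its rank is at most $N$. Over the integers or the reals, $\neq$ and $<$ are not equations (take $a_i=b_i=i$), and neither is $\le$ (take $a_i=i+1$ and $b_i=i$).

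We can now state the main result.

\begin{theorem}\label{thm:main}
Let $D$ have decidable quantifier-free satisfiability, let $\Phi$ and $\Psi$ be finite sets of predicates, let $m\in\mathbb N$, and put $\LL=\LL(\Phi,\Psi,m)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every predicate in $\Phi$ is an equation.
\item[(b)] For all $PV$, $\Gamma$ and $f$, every set of configurations is contained in a least $\LL$-definable set of configurations.
\item[(c)] There is a black-box learner that, for every program and every teacher for it, stops and either outputs an adequate invariant in $\LL$ or correctly reports that there is none.
\item[(d)] It is decidable whether a given program has an adequate invariant in $\LL$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:higman} and~\ref{sec:approx} prove (a)$\Rightarrow$(b). Section~\ref{sec:learn} proves (a)$\Rightarrow$(c)$\Rightarrow$(d). Section~\ref{sec:undec} shows that (b) and (d) both fail when (a) fails.

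\section{A Higman Lemma for Equations}\label{sec:higman}

A \emph{$\Phi$-embedding} of a data word $w$ into a data word $w'$ is a strictly increasing, label-preserving map $g$ on positions with the following property: every $\Phi$-atom that is false in $w$ at positions $\bar y$ is false in $w'$ at $g(\bar y)$.

\begin{theorem}\label{thm:higman}
Let $\Phi$ be a finite set of equations, $\Sigma$ any finite set of labels, and $f\ge1$. For every infinite sequence $w_1,w_2,\dots$ of data words over $\Sigma\times D^f$, there are $j<l$ such that $w_j$ has a $\Phi$-embedding into $w_l$.
\end{theorem}

The proof occupies this section. We may assume that no $w_j$ is empty.

It is convenient to treat labels and data alike. A \emph{test} is a relation on cells of one of two kinds: the unary relation ``the label is not $\sigma$'', or a $\Phi$-atom in variables $x_1,\dots,x_r$, all of which occur in it. There are finitely many tests. Their semi-ladders have bounded length, since a splitting of the cell variables induces a splitting of the arguments of the underlying predicate. A strictly increasing map $g$ is a $\Phi$-embedding exactly when every test that is false at positions $y_1<\dots<y_r$ is false at $g(y_1),\dots,g(y_r)$.

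\medskip\noindent{\bf The Limit Word:}
Fix a nonprincipal ultrafilter on the indices $j$, and say \emph{almost all $j$} for a set of indices that belongs to it. Let $\Xh$ be the ultrapower of $X$. Its elements, which we also call cells, are the sequences $(x_j)$ of cells, identified when they agree for almost all $j$. A test holds in $\Xh$ if it holds for almost all $j$. The bounds on semi-ladders remain valid in $\Xh$. A sequence of sets $S_j\subseteq X$ determines the \emph{internal} set of all $(x_j)$ such that $x_j\in S_j$ for almost all $j$. Internal sets include the singletons and are closed under finite Boolean operations.

Let $W$ be the ultraproduct of the words $w_j$. A position of $W$ is a sequence of positions, one from each $w_j$, again up to agreement for almost all $j$. These positions are linearly ordered, and each holds a cell of $\Xh$. By an \emph{interval} of $W$ we always mean the ultraproduct of possibly empty intervals of the $w_j$. We use two consequences of \L o\'s's theorem.
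\begin{description}
\item[(U1)] If an interval has a position whose cell lies in a given internal set, then it has a leftmost such position. The parts of the interval on either side of that position are intervals.
\item[(U2)] A finite data word that has a $\Phi$-embedding into $W$ has one into $w_l$ for almost all $l$.
\end{description}
By (U2), it suffices to embed some $w_j$ into $W$.

\medskip\noindent{\bf A Topology on Cells:}
An \emph{instance} is a subset of $\Xh$ obtained from a test by fixing all arguments but one to elements of $\Xh$. A \emph{flat} is a finite intersection of instances, and a \emph{closed set} is a finite union of flats. In particular, $\Xh$ is a flat and $\emptyset$ is closed. All closed sets are internal. The next lemma is standard for equations~\cite{pillaysrour}; we include the proof.

\begin{lemma}\label{lem:noeth}
There is no infinite strictly descending chain of closed sets.
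\end{lemma}

\begin{proof}
Suppose first that $Z_0\supsetneq Z_1\supsetneq\cdots$ are flats. For $i\ge1$, pick $a_i\in Z_{i-1}\setminus Z_i$ and an instance $S_i\supseteq Z_i$ with $a_i\notin S_i$. Then $a_i\in S_{i'}$ whenever $i'<i$. Infinitely many of the $S_i$ come from the same test with the same free argument. Any finitely many of these, taken in reverse order, give a semi-ladder. This contradicts the bound, so flats are well-founded under inclusion.

Now let $G_1\supseteq G_2\supseteq\cdots$ be closed. We show by well-founded induction on a flat $Z$ that the chain $(G_n\cap Z)_n$ is eventually constant. This is clear if $Z\subseteq G_n$ for all $n$. Otherwise some $G_n\cap Z$ is a finite union of flats properly contained in $Z$, and the induction hypothesis applies to each of them. Taking $Z=\Xh$ proves the lemma. \qed
\end{proof}

Consequently, arbitrary intersections of closed sets are closed, and we have a Noetherian topology on $\Xh$. All its open sets are internal. A nonempty set $Z$ is \emph{irreducible} if any finitely many open sets that each meet $Z$ have a common point in $Z$. Singletons are irreducible. As in any Noetherian space, every closed set is a finite union of irreducible closed sets, its \emph{components}.

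\medskip\noindent{\bf Cutting the Limit Word:}
An interval $J$ is \emph{rich in} a closed set $F$ if two conditions hold. First, all cells of $J$ lie in $F$. Second, for all $n$ and all open sets $U_1,\dots,U_n$ that meet $F$, there are positions $y_1<\dots<y_n$ in $J$ whose cells lie in $U_1,\dots,U_n$, respectively.

\begin{lemma}\label{lem:cut}
Every interval is a finite concatenation of single positions and intervals that are rich in some closed set.
\end{lemma}

\begin{proof}
We use well-founded induction on a closed set $F$ that contains all cells of the interval $J$. If $J$ is rich in $F$, we are done. Otherwise let $U_1,\dots,U_n$ witness the failure. Using (U1), take the leftmost position $y_1$ of $J$ with a cell in $U_1$, then the leftmost later position $y_2$ with a cell in $U_2$, and so on. This must fail at some step $i\le n$. Hence
\[
J=J_1\,y_1\,J_2\,\cdots\,y_{i-1}\,J_i ,
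\]
where all cells of $J_h$ lie in the closed set $F\setminus U_h\subsetneq F$. The induction hypothesis applies to each $J_h$. \qed
\end{proof}

Richness speaks of open sets that are given in advance. The following observation lets us choose them one at a time, depending on the cells already found.

\begin{lemma}\label{lem:left}
Let $J$ be rich in $F$, and let $U$ be an open set that meets $F$. Then $J$ has a leftmost position $y$ with a cell in $U$, and the part of $J$ to the right of $y$ is rich in $F$.
\end{lemma}

\begin{proof}
The position $y$ exists by richness and (U1). Given open sets $U_1,\dots,U_n$ that meet $F$, apply richness to $U,U_1,\dots,U_n$. The first position obtained is at or to the right of $y$, so the other $n$ are strictly to the right of $y$. \qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:higman}:}
By Lemma~\ref{lem:cut}, write $W=B^1\cdots B^s$, where each \emph{block} $B^t$ is either a single position or rich in a closed set $F^t$. In the first case, let $\ZZ^t$ consist of the singleton of the cell at that position. In the second, let $\ZZ^t$ be the set of components of $F^t$. Then $\ZZ=\bigcup_t\ZZ^t$ is a finite family of irreducible internal sets. Fix sets $Z_j\subseteq X$ representing each $Z\in\ZZ$, and intervals $B^t_j$ of $w_j$ representing each $B^t$.

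By \L o\'s's theorem, and because there are finitely many blocks, tests and members of $\ZZ$, almost all $j$ satisfy both of the following conditions.
\begin{enumerate}
\item[(i)] We have $w_j=B^1_j\cdots B^s_j$. The interval $B^t_j$ is a single position whenever $B^t$ is. Every cell of $B^t_j$ lies in $Z_j$ for some $Z\in\ZZ^t$.
\item[(ii)] For every $r$-ary test $T$ and all $Z^1,\dots,Z^r\in\ZZ$, not necessarily distinct, if $T$ holds throughout $Z^1\times\dots\times Z^r$, then it holds throughout $Z^1_j\times\dots\times Z^r_j$.
\end{enumerate}
Fix one such $j$, and let $n=|w_j|$. For each position $i$ of $w_j$, lying in $B^t_j$ say, choose $Y^i\in\ZZ^t$ such that the cell at $i$ lies in $Y^i_j$.

A \emph{demand} is a test $T$ together with positions $y_1<\dots<y_r$ at which $T$ is false in $w_j$. There are finitely many demands. A tuple in $\Xh^n$ \emph{fulfils} the demand if its coordinates $y_1,\dots,y_r$ falsify $T$.

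We choose positions $g(1)<\dots<g(n)$ of $W$, with cells $x_1,\dots,x_n$, sending each position of $B^t_j$ into $B^t$. After $i$ choices we maintain two properties.
\begin{description}
\item[(P1)] Each demand is fulfilled by some tuple, possibly depending on the demand, in
$\{x_1\}\times\dots\times\{x_i\}\times Y^{i+1}\times\dots\times Y^n$.
\item[(P2)] If position $i+1$ exists and lies in $B^t_j$ for a rich block $B^t$, then the part of $B^t$ to the right of all chosen positions is rich in $F^t$.
\end{description}
For $i=0$, property (P2) is trivial. For (P1), consider a demand. The cells of $w_j$ show that $T$ fails somewhere in $Y^{y_1}_j\times\dots\times Y^{y_r}_j$. By (ii), it fails somewhere in $Y^{y_1}\times\dots\times Y^{y_r}$. The other coordinates can be filled in because each $Y^i$ is nonempty.

Suppose that $i-1$ positions have been chosen. For a demand $\delta$, let $U_\delta$ be the set of all $x\in\Xh$ such that $\delta$ is fulfilled by some tuple in
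\[
\{x_1\}\times\dots\times\{x_{i-1}\}\times\{x\}\times Y^{i+1}\times\dots\times Y^n .
\]
By (P1), $U_\delta$ meets $Y^i$. If $\delta$ does not involve position $i$, then $U_\delta=\Xh$. If it does, then $U_\delta$ is a union of complements of instances. In both cases $U_\delta$ is open. Since $Y^i$ is irreducible, the open set $U=\bigcap_\delta U_\delta$ meets $Y^i$. Any choice of $x_i\in U$ preserves (P1).

Let $i$ lie in $B^t_j$. If $B^t$ is a single position, then $Y^i$ is the singleton of its cell, so this cell lies in $U$. We let $g(i)$ be this position; by (i), it has not been used before. If $B^t$ is rich, then $U$ meets $F^t\supseteq Y^i$. We apply Lemma~\ref{lem:left} to the part of $B^t$ given by (P2), and let $g(i)$ be its leftmost position with a cell in $U$. In both cases $g(i)$ lies to the right of the earlier choices. Property (P2) is preserved, by Lemma~\ref{lem:left} if $i+1$ lies in the same block, and because later blocks are untouched otherwise.

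For $i=n$, property (P1) says that $(x_1,\dots,x_n)$ fulfils every demand. So $g$ is a $\Phi$-embedding of $w_j$ into $W$. By (U2), $w_j$ has a $\Phi$-embedding into $w_l$ for almost all $l$, and hence for some $l>j$. \qed

\section{Unique Over-approximation with Unboundedly Many Quantifiers}\label{sec:approx}

In this section and the next, $\LL=\LL(\Phi,\Psi,m)$, and $\Sigma$ and $f$ are arbitrary. We first turn Theorem~\ref{thm:higman} into a chain condition on clauses. The $\Psi$-atoms are absorbed into the labels.

\begin{lemma}\label{lem:chain}
Let $\Phi$ consist of equations. There is no infinite sequence of clauses $C_1,C_2,\dots$ of $\LL$ and data words $w_1,w_2,\dots$ such that each $w_j$ violates $C_j$ and satisfies $C_i$ for all $i<j$.
\end{lemma}

\begin{proof}
Suppose there is one. By (E1), we may shrink $w_j$ to the cells of one violation of $C_j$, and so identify its positions with the variables of $C_j$. Number the pivots of $C_j$ from left to right as $1,\dots,m_j$, where $m_j\le m$. Extend the label of each position $y$ of $w_j$ by two items:
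\begin{itemize}
\item its number if it is a pivot, and $0$ otherwise;
\item the set of $\Psi$-atoms in formal variables $x,\pi_1,\dots,\pi_{m_j}$ that are false when $x$ is read as $y$ and each $\pi_h$ as the $h$-th pivot.
\end{itemize}
Only finitely many extended labels occur. By Theorem~\ref{thm:higman}, there are $i<j$ and a $\Phi$-embedding $g$ of $w_i$ into $w_j$ that preserves them. In particular, $g$ sends the $h$-th pivot of $w_i$ to the $h$-th pivot of $w_j$.

Every atom in the body of $C_i$ is false in $w_i$. The $\Phi$-atoms stay false under $g$ by definition. Each $\Psi$-atom mentions only pivots and at most one further position, so its falsity is recorded in an extended label, and it stays false too. Thus $w_j$ violates $C_i$, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:approx}
Let $\Phi$ consist of equations. For every set $S$ of data words there is a formula of $\LL$ that holds on $S$ and implies every formula of $\LL$ that holds on $S$.
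\end{theorem}

\begin{proof}
Keep choosing a clause of $\LL$ that holds on $S$ and is not implied by the conjunction of the clauses chosen before. By Lemma~\ref{lem:chain}, this stops. Take the conjunction of the chosen clauses. \qed
\end{proof}

This proves (a)$\Rightarrow$(b). The theorem applies to arbitrary sets of data words, and the formula it gives is optimal among formulas of all widths. Unlike the elastification of~\cite{qda}, it is only an existence statement.

\section{Learning Elastic Invariants}\label{sec:learn}

\noindent{\bf The Learner:}
Let $w$ be a data word, and let $P$ be a set of at most $m$ of its positions. We define a clause $C(w,P)$ of $\LL$ with one variable for each position of $w$. Its guard lists the labels of $w$. Its body is the disjunction of all $\Phi$-atoms that are false in $w$, and of all $\Psi$-atoms that are false in $w$ and have at most one variable outside $P$. Clearly $w$ violates $C(w,P)$.

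\begin{lemma}\label{lem:weakest}
If $w$ violates $I\in\LL$, then $I$ implies $C(w,P)$ for some $P$.
\end{lemma}

\begin{proof}
Take a clause $C$ of $I$ and an assignment of its variables to positions of $w$ that violates it. Let $P$ be the image of its pivots. Under this assignment, every atom of $C$ becomes an atom of $C(w,P)$. Composing the assignment with a violation of $C(w,P)$ in any word therefore gives a violation of $C$ in that word. \qed
\end{proof}

The learner calls the following procedure on the formula \emph{true}. If that call returns, the learner reports that $\LL$ contains no adequate invariant.

\medskip\noindent$\textsc{Learn}(H)$: submit $H$ to the teacher.
\begin{enumerate}
\item If $H$ is adequate, output $H$ and halt the whole computation.
\item If the answer is a positive example, return.
\item If the answer is a negative example $w$ or an implication $w\to w'$, call $\textsc{Learn}(H\wedge C(w,P))$ for each set $P$ of at most $m$ positions of $w$, and then return.
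\end{enumerate}

\begin{theorem}\label{thm:learn}
If $\Phi$ consists of equations, the learner stops against every teacher. It outputs an adequate invariant in $\LL$ if and only if one exists.
\end{theorem}

\begin{proof}
The tree of calls is finitely branching. Along a branch, the word $w$ in step~3 satisfies all clauses added earlier and violates the clause added next. By Lemma~\ref{lem:chain} every branch is finite, so the tree is finite by K\"onig's lemma. Any formula that is output is adequate and lies in $\LL$.

Suppose that $I\in\LL$ is adequate and nothing is output. Consider a call $\textsc{Learn}(H)$ such that $I$ implies $H$; the first call is of this kind. The answer is not a positive example, because $\Pre$ implies $I$. So step~3 applies. Its word $w$ violates $I$: a negative example violates $\Safe$, and the source of an implication has a successor that violates $H$ and hence $I$. By Lemma~\ref{lem:weakest}, $I$ implies the argument of one of the recursive calls. Repeating this gives an infinite branch, a contradiction. \qed
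\end{proof}

This proves (a)$\Rightarrow$(c). The proof does not use the form of the rules, so Theorem~\ref{thm:learn} holds for any transition relation on configurations. A negative report does not mean that the program is unsafe. It means that no formula of $\LL$, of any width, proves it safe.

\medskip\noindent{\bf Implementing the Teacher:}
The following lemma gives (c)$\Rightarrow$(d). It needs no assumption on $\Phi$.

\begin{lemma}
A teacher can be computed from the program.
\end{lemma}

\begin{proof}
Let $k$ bound the widths of $H$ and $\Safe$. By (E1) and (E2), a positive or negative example remains one if we keep only its pointer cells and at most $k$ further cells.

Next, let $w\to w'$ be an implication obtained from some rule. Fix at most $k$ cells of $w'$ that violate $H$. From the words substituted for the segment variables, delete all cells other than these. The result is still a step by the same rule. Its source satisfies $H$ by (E1), and its target violates $H$.

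So there are finitely many choices of rules, segment lengths and labels to examine. For each choice, the conditions on the data form a quantifier-free formula, whose satisfiability is decidable. Further satisfiability checks determine consistent truth values for the atoms that the learner sees. \qed
\end{proof}

No decision procedure for (d) has primitive recursive running time. Indeed, a system with FIFO channels is a program whose channels are lists of marks. By (E1) and Lemma~\ref{lem:labels} below, it has an adequate invariant in $\LL$ exactly when its error state is unreachable under message loss. That problem is not primitive recursive~\cite{schnoebelen}.

\section{Undecidability beyond Equations}\label{sec:undec}

We start with a remark about properties that ignore the data.

\begin{lemma}\label{lem:labels}
A property of configurations that depends only on their labels, and is preserved by deleting free cells, is defined on configurations by finitely many clauses with empty body.
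\end{lemma}

\begin{proof}
By Higman's lemma, finitely many label words are subword-minimal among those of the configurations that lack the property. Forbid each of them by a clause. Every configuration that lacks the property violates one of these clauses. Conversely, a forbidden word contains all pointers. A configuration containing it therefore reduces to it by deleting free cells, and so lacks the property. \qed
\end{proof}

A \emph{counter machine} has finitely many states and finitely many counters over $\mathbb N$, with increments, decrements and zero tests. It starts in a state $q_0$ with all counters zero. In a \emph{lossy run}, counters may in addition decrease at any time. The machine is \emph{bounded} if its lossy runs reach only finitely many counter valuations. It is undecidable whether a given machine is bounded~\cite{mayr}.

\begin{theorem}\label{thm:undec}
Let $R$ be a predicate that is not an equation. From a counter machine $M$ one can compute a program $P_M$, whose only data test is $\neg R$, with the following properties.
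\begin{enumerate}
\item If $M$ is bounded, then $P_M$ has an adequate invariant in $\LL(\{R\},\emptyset,0)$. Moreover, no two atoms in any of its clauses share a variable.
\item If $M$ is not bounded, then no elastic formula, whatever its bodies, is an adequate invariant of $P_M$.
\end{enumerate}
If $R$ is binary, then $P_M$ uses one data field.
\end{theorem}

\begin{proof}
Fix a splitting of the arguments of $R$ that has semi-ladders of every length. Both groups are then nonempty. Let $f$ be the size of the larger group. For cells $c$ and $c'$, write $R(c,c')$ for the atom that reads the first group from the initial fields of $c$, and the second group from the initial fields of $c'$.

\smallskip\noindent\emph{Layout.}
Let $M$ have $\kappa$ counters. The pointers are $e_0,\dots,e_\kappa,s,p,t$. The program works on configurations with the layout
\[
E_0\ u_1\ E_1\ \cdots\ u_\kappa\ E_\kappa\ v .
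\]
Here $E_i$ is a cell whose only pointer is $e_i$. The mark of $E_0$ is the \emph{location}, which is a state of $M$, or \textsf{wake}, or \textsf{walk}. The other $E_i$ and the cells of the $u_i$ have the mark $\#$, and $|u_i|$ represents counter $i$. The list $v$ carries $s$, $p$ and $t$. The mark of a cell of $v$ says whether it is an $A$-cell or a $B$-cell, and whether it is \emph{asleep} or \emph{awake}.

We say that $p$ \emph{cuts} $v$ if $s$ is at or to the left of $p$, if $t$ is strictly to the right of $p$, and if $R(c,c')$ holds for every $A$-cell $c$ at or to the left of $p$ and every $B$-cell $c'$ strictly to the right of $p$.

\smallskip\noindent\emph{The program.}
No rule changes the data of an existing cell. The rules are as follows.
\begin{itemize}
\item In a state of $M$, the program simulates $M$. It inserts a cell with arbitrary data into $u_i$, deletes a cell from $u_i$, or tests that $E_{i-1}$ and $E_i$ are adjacent. At any time it may pass to \textsf{wake}.
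\item In \textsf{wake}, it may delete a cell of some $u_i$ and, in the same step, wake one sleeping cell of $v$. Alternatively, it moves $p$ to the cell of $s$ and passes to \textsf{walk}.
\item In \textsf{walk}, it moves $p$ between awake cells. From an $A$-cell $c$, the pointer may \emph{jump} to any $B$-cell $c'$ with $\neg R(c,c')$. From a $B$-cell, it may \emph{slide} to any $A$-cell on its left.
\end{itemize}
The formula $\Pre$ says that the configuration has the layout above, the location is $q_0$, all $u_i$ are empty, all cells of $v$ are asleep, and $p$ cuts $v$. The formula $\Safe$ says that in location \textsf{walk}, the pointers $p$ and $t$ are on different cells. Both forbid explicit patterns of at most three cells, so they are elastic formulas computable from $M$.

A \emph{crossing} is a possibly empty sequence of jumps and slides that takes $p$ to the cell of $t$.

\smallskip\noindent\emph{Proof of 1.}
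Let $N\ge1$ bound the sum of the counters in all lossy runs of $M$. Let $I$ say that the configuration has the layout above, and that the following hold.
\begin{itemize}
\item In a state $q$ of $M$: some lossy run reaches $(q,|u_1|,\dots,|u_\kappa|)$, all cells of $v$ are asleep, and $p$ cuts $v$.
\item In \textsf{wake}: the number of awake cells plus $\sum_i|u_i|$ is at most $N$, and $p$ cuts $v$.
\item In \textsf{walk}: at most $N$ cells are awake, and there is no crossing.
\end{itemize}
Clearly $\Pre$ implies $I$, and $I$ implies $\Safe$. Preservation of $I$ is immediate for every step except the passage to \textsf{walk}. Just before that step, $p$ cuts $v$. The cells of $v$ at or to the left of $p$ then form a set that contains the cell of $s$, does not contain the cell of $t$, and is closed under jumps and slides. So there is no crossing after the step.

It remains to express $I$. The conditions on labels are covered by Lemma~\ref{lem:labels}. The data part of ``$p$ cuts $v$'' needs only clauses with one $R$-atom. If at most $N$ cells are awake, then a shortest crossing visits at most $N$ cells, each of them once. There are finitely many ways to order and label $E_0$ and the cells of such a crossing. We forbid each of them by a clause whose body is the disjunction of $R(c,c')$ over the jumps from $c$ to $c'$ in the crossing. Each visited cell takes part in at most one jump, so these atoms share no variables.

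\smallskip\noindent\emph{Proof of 2.}
For $n\ge2$, take a semi-ladder of length $n$. Store its tuples in $A$-cells $a_1,\dots,a_n$ and $B$-cells $b_1,\dots,b_n$, and form the list
\[
v^n=a_1\ \ (a_2\,b_1)\ \ (a_3\,b_2)\ \cdots\ (a_n\,b_{n-1})\ \ b_n ,
\]
with $s$ on $a_1$ and $t$ on $b_n$. For $1\le i<n$, let $v^n_i$ be $v^n$ without the pair $(a_{i+1}\,b_i)$. To the left of the gap, all $A$-cells have index at most $i$. To its right, all $B$-cells have index greater than $i$. So $p$ cuts $v^n_i$ when it is placed on the cell just before the gap.

Fix arbitrary data for $E_0,\dots,E_\kappa$. Let $z^n$ be the configuration with location \textsf{walk}, empty counters and list $v^n$, in which all cells of the list are awake and $p$ is on $a_1$. Let $z^n_i$ be $z^n$ without the pair $(a_{i+1}\,b_i)$. By the argument in part~1, $z^n_i$ has no crossing. On the other hand, $z^n$ has the crossing $a_1,b_1,a_2,b_2,\dots,a_n,b_n$.

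Suppose that $M$ is not bounded and that $I$ is an adequate elastic invariant of width $k$. Put $n=k+2$. We claim that every $z^n_i$ satisfies $I$. Start from the configuration satisfying $\Pre$ whose list is $v^n_i$, with $p$ just before the gap. The formula $I$ is preserved by steps and, by (E1), by deleting counter cells. So we can follow any lossy run of $M$ while satisfying $I$, and in particular one that reaches a counter sum of at least $2n$. We then wake all cells of the list, delete the remaining counter cells, and pass to \textsf{walk}. The result is $z^n_i$, which proves the claim.

Any $k$ cells of $z^n$ miss one of its $k+1$ bracketed pairs, and so form a subword of some $z^n_i$. By (E1) and (E2), $z^n$ satisfies $I$. But its crossing leads to a configuration that violates $\Safe$. This contradicts the adequacy of $I$. \qed
\end{proof}

\noindent{\bf Completing the Proof of Theorem~\ref{thm:main}:}
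Suppose that $R\in\Phi$ is not an equation. The class $\LL$ contains $\LL(\{R\},\emptyset,0)$ and consists of elastic formulas. By Theorem~\ref{thm:undec}, $P_M$ has an adequate invariant in $\LL$ exactly when $M$ is bounded. So (d) fails.

For (b), fix any $M$, and let $S$ be the set of all configurations $z^n_i$. Let $H\in\LL$ hold on $S$ and have width $k$. As above, $z^{k+2}$ satisfies $H$. The formula of $\LL$ that forbids crossings through at most $2(k+2)$ cells also holds on $S$, and $z^{k+2}$ violates it. So $H$ does not define a least superset of $S$, and (b) fails. \qed

\medskip
Taking $R$ to be $<$, $\le$ or $\neq$ in Theorem~\ref{thm:undec} gives the following.

\begin{corollary}
It is undecidable whether a program has an adequate elastic invariant, even if each cell holds only a mark and one integer, and the only data test of the program is a fixed one of $\ge$, $>$ and $=$.
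\end{corollary}

Both hypotheses of the positive results are needed. The proof of Theorem~\ref{thm:approx} uses equations only through the conclusion of Theorem~\ref{thm:higman}. Hence that conclusion holds for all $\Sigma$ and $f$ \emph{if and only if} $\Phi$ consists of equations. Also, a bound on the pivots forbids a clause from containing many pairwise variable-disjoint $\Psi$-atoms that relate distinct cells. By Theorem~\ref{thm:undec}, such clauses alone cause undecidability when $\Psi$ contains a predicate that is not an equation.

\medskip\noindent{\bf Future Work:}
We have not implemented the learner, and our proof of termination gives no explicit bound on its running time. It would be interesting to determine the exact complexity in terms of the length of semi-ladders. We also leave open the corresponding dichotomy for elastic invariants of trees~\cite{strand}. The proof given here uses the linear order in an essential way, in Lemmas~\ref{lem:cut} and~\ref{lem:left}.

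\appendix
\section*{Appendix A}

We explain how elastic formulas correspond to the elastic QDAs of~\cite{qda}. None of the proofs above depends on this. Marks are regarded here as finite-valued data, which an automaton inspects in its output formulas.

An elastic QDA with $k$ variables reads a configuration together with a valuation of the variables. A letter is blank if it carries no pointer and no variable, and every transition on a blank is a self-loop. Take a rejected valuation word and delete its blanks, except for the one at which the run gets stuck, if there is one. The result has at most $k+|PV|+1$ letters. It is still rejected, and it remains rejected when blanks are inserted. So the rejected configurations are described by finitely many patterns, each with a quantifier-free condition on its data. The accepted configurations are therefore defined by an elastic formula.

Conversely, take an elastic formula of width $k$. Consider the automaton with $k$ variables that loops on blanks and remembers the other letters it has read. Its output formula asserts that the subword selected by the variables satisfies the given formula. By (E1) and (E2), this elastic QDA agrees with the formula on all configurations with at least $k$ cells. Shorter words admit no valuation, and are handled in~\cite{qda} by padding.

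\end{document}
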